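# Euclidean margin maximization learns modular addition from nearly linearly many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples a maximum-margin two-layer quadratic network needs to learn addition modulo $p$. Mohamadi et al. (2023) proved that $\tilde O(p^{5/3})$ samples suffice for networks of width $O(p)$ with bounded weights and margin $p$. We analyze the Euclidean max-margin problem that motivated their theorem, whose solutions turn out to violate its assumptions. At every width $h\ge p$, and with no assumption on the weights, all solutions generalize from $\tilde O(p)$ samples, while $\Omega(p)$ samples are necessary. The size of the margin does not explain this: networks with almost the same normalized margin can misclassify almost every input until there are about $p^{3/2}$ samples. Our proof uses optimality itself. A leave-one-out induction shows that no class receives very large output weights, and an exchange argument then compresses the network.

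## 1 Introduction

Networks trained on part of a modular addition table can reach perfect training accuracy long before they predict the rest of it. Power et al. (2022) named this behavior "grokking." One proposed explanation is that the late phase of training maximizes a margin. That explanation requires max-margin networks to generalize from a small part of the table.

Gromov (2023) showed that two-layer quadratic networks grok this task. Morwani et al. (2024) characterized their max-margin solutions on the full table, with the margin normalized by the $L_{2,3}$ norm. McCracken et al. (2025) showed that $O(\log p)$ random frequencies already give a large logit margin. Tian (2025) proved that $O(p\log p)$ samples keep the generalizing features stable as local maxima of an energy function. Huang & Li (2025) obtained a sample complexity of $\tilde O(hp)$ at width $h$ by parameter counting, which is nearly optimal for narrow networks but trivial for $h\ge p$. The closest work is that of Mohamadi et al. (2023, 2024). They proved that permutation-equivariant kernel methods need $\Omega(p^2)$ samples under the square loss, whereas a large $\ell_\infty$-normalized margin gives generalization from $\tilde O(p^{5/3})$ samples. To our knowledge, this is still the best published margin-based bound for this network.

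Gradient descent and ordinary weight decay, however, are associated with the *Euclidean* margin. We prove that its global maximizers generalize from $\tilde O(p)$ samples, which is optimal up to logarithms. We also show that neither the $\ell_\infty$ bound nor the size of the Euclidean margin can give this conclusion.

## 2 Setup

An *example* is a triple $e=(a,b,y)\in\mathbb Z_p^3$ with $y=a+b$. The modulus $p$ is any sufficiently large integer. The training sample $S=(e_1,\dots,e_m)$ consists of $m\le p^2$ independent uniform examples. We write
$$d=m/p,\qquad L=\log p .$$

The network is that of Gromov (2023) and Mohamadi et al. (2023). Its parameters are $\theta=(W,V)$, with $W\in\mathbb R^{h\times 2p}$ and $V\in\mathbb R^{p\times h}$. Let $u_a,w_b$ be the columns of $W$ selected by the two one-hot inputs, and let $v_c$ be the rows of $V$. The logits are
$$f_c(\theta;a,b)=\langle v_c,(u_a+w_b)^{\odot2}\rangle. \tag{1}$$
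Unmarked norms are Euclidean. We fix any width $h\ge p$.

The *gaps* at $e$ are the numbers $f_y(\theta;a,b)-f_c(\theta;a,b)$ for $c\ne y$. The smallest gap is the margin $q(\theta;e)$. The test error is $\mathrm{err}(\theta)=\mathbb P_e[q(\theta;e)\le0]$ for uniform $e$.

We call the $p$ first inputs, the $p$ second inputs and the $p$ classes *tokens*, and regard an example as a set of three tokens. Each token lies in $p$ examples, and two distinct tokens lie together in at most one. The three tokens of a uniform example are pairwise independent. Token $x$ has a weight vector $\theta_x$, namely its $u_a$, $w_b$ or $v_c$, so $\|\theta\|^2=\sum_x\|\theta_x\|^2$.

The *degree* of a token is the number of sample points containing it, counted with multiplicity. A sample is *balanced* if all degrees are at most $2d$. This holds with probability $1-o(1)$ when $d\ge L^2$.

## 3 Generalization Bound

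Since $f$ is 3-homogeneous, maximizing $\min_{e\in S}q(\theta;e)/\|\theta\|^3$ amounts to solving
$$B(S)\triangleq\min\big\{\|\theta\|^2:\ \theta\text{ has width }h,\ \ q(\theta;e)\ge1\text{ for all }e\in S\big\}. \tag{2}$$
Lyu & Li (2020) linked the limiting directions of gradient descent on the cross-entropy loss to the KKT points of this problem. Our result concerns its global solutions.

**Theorem 1** (Informal version of Theorem 17). *For every width $h\ge p$, with probability at least $1-p^{-1/100}$ over $S$, every solution $\theta$ of (2) satisfies*
$$\mathrm{err}(\theta)\le\tilde O\Big(\big(p/m\big)^{1/6}\Big). \tag{3}$$
*The hidden factor is a fixed power of $\log p$ and does not depend on $h$.*

Appendices A to C contain the proof.

Theorem 1 also covers weak weight decay. Consider the global minimizers of the training cross-entropy plus $\lambda\|\theta\|^2$. For a homogeneous model that can separate the data, their normalized margin tends to the maximum as $\lambda\to0$ (Wei et al., 2019, Theorem 4.1). Theorem 17 allows a positive slack in (2). Hence, on the same event, these minimizers satisfy (3) for all sufficiently small $\lambda$.

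For comparison, Theorem 1 of Mohamadi et al. (2023) assumes $h=O(p)$ and weights of size $O(1)$. It bounds the test error by the fraction of training points with margin at most $p$, plus $\tilde O\big((p^{5/3}/m)^{1/2}\big)$. Up to logarithms, (3) is at most this second term for every $m\le p^2$. The two theorems concern different networks, because at a solution of (2) their first term is close to one.

**Proposition 2.** *Let $S$ be balanced and let $\theta$ solve (2). Then $p/6\le B(S)\le pL$. If a positive multiple of $\theta$ has output weights of size $O(1)$, then its margin exceeds $p$ on at most an $O(L^3/p)$ fraction of $S$.*

The linear dependence on $p$ cannot be improved. The following symmetry argument is in the spirit of the $\Omega(p)$ lower bound of Huang & Li (2025).

**Proposition 3.** *If $m\le p-2$, every solution of (2) has test error at least $1-m/p$.*

## 4 *Why* does the maximizer generalize?

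One might expect Theorem 1 to follow from a bound that holds for all networks with a large Euclidean margin. It does not.

**Proposition 4.** *Let $p\le m\le p^{3/2}$. To any solution of (2) one can append $O(dL)$ neurons that leave all training logits unchanged, increase $\|\theta\|^2$ by $O(L^{8/3}m^{2/3})$, and make the test error at least $1-3/L$.*

If $S$ is balanced and $m=o(p^{3/2}/L^4)$, this changes the width and the normalized margin only by factors $1+o(1)$. Glasgow et al. (2022) found a related separation between large and maximal margins on other learning problems. Propositions 2 to 4 are proved in Appendix D.

The bad network gives one class very large output weights, and that class wins almost everywhere outside the sample. Most of our proof is devoted to excluding this at an optimum.

We relax (2) by allowing any token to be deleted, together with its constraints, at a price $z$. At an optimum of the relaxation, every $\|\theta_x\|^2$ is at most $z$. We show that a new example is expensive to fit only if *two* of its tokens are already heavy. By pairwise independence, the probability of this is quadratic in the fraction of heavy tokens. As the price grows geometrically, the number of deleted tokens therefore falls doubly exponentially. After $O(\log\log p)$ rounds nothing is deleted, so the relaxation agrees with (2).

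We then show that the small entries of an optimal $W$ have little total mass, since otherwise a few Fourier neurons could replace them at a profit. Rounding the weights leaves a network with a short description.

Several ingredients come from earlier work. The Fourier neurons combine the random frequencies of McCracken et al. (2025) with the paired neurons of Mohamadi et al. (2023, Appendix B). Leaving out all observations with a given index is a standard device in tensor completion (Cai et al., 2019). The doubly exponential recursion follows the pattern of the layered induction of Azar et al. (1999). The last step is a compression bound, as in Arora et al. (2018).

## 5 Discussion

Theorem 1 and Proposition 3 show that Euclidean margin maximization has sample complexity $\tilde\Theta(p)$ on modular addition, for any fixed target error. Set against the $\Omega(p^2)$ square-loss lower bound for kernels of Mohamadi et al. (2023), the gap is nearly a factor of $p$ rather than $p^{1/3}$.

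The result is statistical. We do not show that gradient descent reaches a global solution of (2). The power of $\log p$ is large, so the theorem gives no useful numbers at the moduli used in experiments. We also do not claim that the exponent $1/6$ is optimal.

## A Construction

Throughout the appendices, $p$ exceeds an absolute constant and all implied constants are absolute. The *cost* of a collection of neurons is their total squared norm. When neurons are appended to a network, costs add and logits add.

Let $r,s,t\in\mathbb R^p$ be unit vectors, let $\lambda\ge0$, and put $\eta=(\lambda/4)^{1/3}$. Take two neurons with input weights $\eta(r,\pm s)$ and output weights $\pm\eta t$. Together they
$$\text{compute }\ \lambda\, r_as_bt_c\ \text{ at cost }\ 6\eta^2\le3\lambda^{2/3}. \tag{4}$$

**Lemma 5.** *For any nonnegative $\alpha,\beta,\kappa\in\mathbb R^p$, there is a network with $h_0=8\lceil16L\rceil+2$ neurons and cost at most $L(\|\alpha\|\|\beta\|\|\kappa\|)^{2/3}$ whose gap at every example $(a,b,y)$ against every $c\ne y$ is at least $\alpha_a\beta_b(\kappa_y+\kappa_c)$.*

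*Proof.* Draw $n=\lceil16L\rceil$ independent uniform frequencies $\xi_i\in\mathbb Z_p$, and set
$$\psi(t)=\frac4n\sum_{i=1}^n\cos(2\pi\xi_it/p)-3 .$$
Then $\psi(0)=1$. For $t\ne0$ each cosine has mean zero, so Hoeffding's inequality gives $\mathbb P[\psi(t)>-1]\le\exp(-n/8)\le p^{-2}$. Fix frequencies for which $\psi(t)\le-1$ at all $t\ne0$. The logits $\alpha_a\beta_b\kappa_c\,\psi(a+b-c)$ then have the required gaps.

Put $\nu=\|\alpha\|\|\beta\|\|\kappa\|$. By the angle addition formulas, these logits are a sum of $4n$ rank-one tensors of norm at most $4\nu/n$ and one of norm $3\nu$. By (4), they can be computed at cost $O(L^{1/3}\nu^{2/3})\le L\nu^{2/3}$. □

A *star* is a collection of examples with a common token.

**Corollary 6.** *Every sample has $B(S)\le pL$. Moreover, each of the following can be done without decreasing any gap at any example.*

*(a) Raise all gaps at one example by $t\ge 0$, by appending two neurons of cost at most $3t^{2/3}$.*

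*(b) Raise all gaps at each example $e$ of a star by at least $t_e\ge 0$, by appending $h_0$ neurons of cost at most $L(\sum_et_e)^{2/3}$.*

*Proof.* For the first claim, use Lemma 5 with all weights equal to one. For (a), use (4) with standard basis vectors. For (b), use Lemma 5 with weight $1$ on the common token, weight $\sqrt{t_e}$ on the other two tokens of each $e$, and weight zero elsewhere. □

These operations increase the width. The next lemma restores it at an extra cost of
$$\omega\triangleq d^{2/3}L^8 .$$

**Lemma 7.** *Let $S$ be balanced, and let $\theta$ have width at most $h+L^5$ and cost at most $pL$. There is a network of width $h$ and cost at most $\|\theta\|^2+\omega$ whose gaps on $S$ are all at least those of $\theta$.*

*Proof.* Pad $\theta$ with zero neurons to width $h+\lfloor L^5\rfloor$, and remove the $\lfloor L^5\rfloor+h_0$ cheapest neurons. They form a network $\theta^\circ$ of cost $\mu\le2L^5\cdot pL/h\le2L^6$.

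Put $D_e=\|u_a^\circ\|^2+\|w_b^\circ\|^2$, so that $|f_c(\theta^\circ;a,b)|\le2\|v_c^\circ\|D_e$. Append the network of Lemma 5 with
$$\alpha_a^2=\sum_{e\in S:\,e\ni a}D_e,\qquad \beta_b^2=\sum_{e\in S:\,e\ni b}D_e,\qquad\kappa_c=2\|v_c^\circ\| .$$
On $S$ we have $\alpha_a\beta_b\ge D_e$, so this makes up for the removal. Balance gives $\|\alpha\|^2=\|\beta\|^2\le2d\mu$, and $\|\kappa\|\le2\sqrt\mu$. The added cost is therefore at most $L(4d)^{2/3}\mu\le\omega$. □

## B Bounding the Weights of Each Token

### B.1 Background on concentration

**Proposition 8.** *(a) Let $Y_i\in[0,M]$ be independent with $\sum_i\mathbb EY_i\le\mu$. Then $\mathbb P[\sum_iY_i>2\mu+20ML]\le p^{-20}$.*

*(b) A binomial variable with mean at most $d$ exceeds $1.9d$ with probability at most $\exp(-d/4)$.*

*(c) Let $Y$ be a function of $m$ independent variables that changes by at most $3$ when one variable changes. Then $\mathbb P[|Y-\mathbb EY|>3\sqrt{mL}]\le2p^{-2}$.*

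*Proof.* Part (a) follows from $\mathbb E\exp(Y_i/M)\le\exp(2\mathbb EY_i/M)$ and Markov's inequality. Part (b) is the Chernoff bound. Part (c) is the bounded differences inequality (McDiarmid, 1989). □

### B.2 A relaxed problem

**Definition 9.** Let $\theta$ have width $h$, and let $T$ be a set of tokens, called *deleted*. The pair $(\theta,T)$ is *admissible* for $S$ if, at every $e\in S$ disjoint from $T$, the gap against every incorrect class outside $T$ is at least $1$. For a price $z>0$ and a set of tokens $U$, let
$$F_z^U(S)=\min\big\{\|\theta\|^2+z|T\setminus U|:\ (\theta,T)\text{ admissible},\ T\supseteq U\big\}.$$
We write $F_z$ when $U=\varnothing$, and $F_z^x$ when $U=\{x\}$.

The minimum is attained, since there are finitely many $T$ and each gives a closed feasible set. Deleted tokens appear in no constraint, so their vectors vanish at a minimizer. The *load* of a token at a minimizer is
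$$\rho(x)=\|\theta_x\|^2\ \text{ if }x\notin T,\qquad \rho(x)=z\ \text{ if }x\in T\setminus U,\qquad\rho(x)=0\ \text{ if }x\in U .$$
The loads sum to $F_z^U(S)$.

The problem depends only on $z$, on $U$, and on the set of sampled examples that avoid $U$. We fix one minimizer as a function of these three objects and call it *the* minimizer. Let $N_z(S)$ be the number of tokens deleted by the minimizer of $F_z(S)$.

**Lemma 10.** *Let $0<z'<z$.*

*(a) $F_z^U(S)\le F_z(S)\le\min\{B(S),\,F_z^U(S)+z|U|\}$. Adding an example increases $F_z^U$ by an amount in $[0,z]$.*

*(b) All loads are at most $z$. At the minimizer of $F_z(S)$, we have $\sum_{x\in U}\rho(x)\le F_z(S)-F_z^U(S)$.*

*(c) At the minimizer of $F_z^U(S)$, at most $(F_z^U(S)-F_{z'}^U(S))/z'$ tokens have load above $2z'$.*

*(d) $(z-z')N_z(S)\le F_z(S)-F_{z'}(S)\le(z-z')N_{z'}(S)$.*

*(e) Let $S$ be balanced, and let $(\theta,T)$ be admissible except that its width may be up to $h+L^5$. Then $F_z(S)\le\|\theta\|^2+z|T|+\omega$. If $T=\varnothing$, then also $B(S)\le\|\theta\|^2+\omega$.*

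*Proof.* Deleting a token and zeroing its vector preserves admissibility. This gives (a) and (b). For (c), delete every token of load above $z'$ to get $F_{z'}^U(S)\le\sum_x\min\{\rho(x),z'\}$. For (d), evaluate each minimizer at the other price. Part (e) follows from Lemma 7 if $\|\theta\|^2\le pL$, and from $F_z(S)\le B(S)\le pL$ otherwise. □

We next bound the cost of restoring the tokens of $U$. For a given minimizer, write
$$X_e=1+\|u_a\|^2+\|w_b\|^2 .$$
If $x\in U$, then $\theta_x=0$ and every other token shares at most one example with $x$. Hence
$$\sum_{e\ni x}X_e\le p(1+L), \tag{5}$$
where the sum runs over all $p$ examples containing $x$.

**Lemma 11.** *Let $S$ be balanced, $z\ge4L$ and $|U|\le3L^3$. Define $X_e$ from the minimizer of $F_z^U(S)$. Partition the sample points meeting $U$ into at most $3L^3$ stars $E_1,E_2,\dots$ and a collection $E_0$ of at most $L^3$ points. Then*
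$$F_z(S)-F_z^U(S)\le2\omega+4Lz^{1/3}\sum_{i\ge1}\Big(\sum_{e\in E_i}X_e\Big)^{2/3}+12z^{1/3}\sum_{e\in E_0}X_e^{2/3}. \tag{6}$$

*Proof.* Let $(\theta,T)$ be the minimizer. Since $|T|\le pL/z+|U|\le p/2$, there are $n\ge p/2$ undeleted classes. Their vectors $v_c$ sum to zero, because subtracting their mean would otherwise lower the cost and preserve the constraints. Averaging the constraints at a sample point disjoint from $T$ thus gives $f_y\ge(n-1)/n$.

Multiply $V$ by $n/(n-1)\le1+3/p$. This costs at most $7L\le\omega$. Deleted classes have logit zero, so every sample point disjoint from $T$ now has margin at least $1$ against all classes.

The rescaled rows have norm at most $2\sqrt z$. Every gap at an example $e$ is therefore at least $-8\sqrt z(X_e-1)$. Apply Corollary 6 with $t_e=8\sqrt zX_e$ to each star and to each point of $E_0$. This adds at most $L^5$ neurons, whose cost is bounded by the last two terms of (6). Every sample point disjoint from $T\setminus U$ now has margin at least $1$. Apply Lemma 10(e) with deleted set $T\setminus U$. □

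### B.3 The cost of one more example

Set $K=10^9$. In this subsection, assume $d\ge L^5$ and $z\ge dL^{10}$. Call a sample $S'$ *regular* at price $z$ if both of the following hold.

- All degrees are at most $2d-1$.
- Every token lies in a point of $S'$ whose other two tokens have load at most $z/K$ at the minimizer of $F_z(S')$.

**Lemma 12.** *A sample $S'$ of $m'\in[m-13,m]$ independent uniform examples is regular with probability at least $1-p^{-10}$.*

*Proof.* By Proposition 8(b), the degree condition fails with probability at most $3p\exp(-d/4)$.

Fix a token $x$ and put $n=\lceil L^3\rceil$. The probability that $x$ lies in fewer than $n$ distinct sampled examples is at most
$$p^n\big(1-(p-n)/p^2\big)^{m'}\le\exp(nL-d/2)\le p^{-20}.$$
Otherwise, let $U$ consist of the $2n$ other tokens of the first $n$ such examples. Let $S^\circ$ be $S'$ without the points containing $x$. By Lemma 10(a,b), the loads at the minimizer of $F_z(S')$ satisfy
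$$\sum_{x'\in U}\rho(x')\le F_z(S')-F_z^U(S')\le z+F_z(S^\circ)-F_z^U(S^\circ). \tag{7}$$

Condition on the indices and values of the points containing $x$. This fixes $U$. Condition next on the indices and values of the points of $S^\circ$ avoiding $U$. This fixes the minimizer of $F_z^U(S^\circ)$ and its numbers $X_e\le3z$. The remaining points are independent and uniform on the set $Q$ of examples that meet $U$ and avoid $x$.

We have $|Q|\ge n(p-1)$, so by (5) the mean of $X_e$ on $Q$ is at most $3L$. The number of remaining points is fixed by the conditioning, and it is at most $4nd$ unless the degree condition fails. When it is at most $4nd$, Proposition 8(a) shows that their values $X_e$ sum to at most $24ndL+60zL\le84zL$, except with probability $p^{-20}$.

Split these points into at most $2n$ stars centered in $U$, and apply Lemma 11 to $S^\circ$. By concavity, (7) is at most
$$z+2\omega+4Lz^{1/3}(2n)^{1/3}(84zL)^{2/3}=O(zL^{8/3})<nz/K .$$
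So in one of the $n$ chosen examples, the two tokens other than $x$ have total load at most $z/K$. A union bound over $x$ finishes the proof. □

**Lemma 13.** *Let $S'$ be regular. Suppose that at most one token of an example $e$ has load above $2z/K$ at the minimizer of $F_z(S')$. Then $F_z(S'+e)\le F_z(S')+0.03z$.*

*Proof.* Let $(\theta,T)$ be the minimizer and let $e=(a,b,y)$. If $e$ meets $T$, it adds no constraint. Assume it does not.

Put $\delta=\sqrt{2/K}$. Every token vector has norm at most $\sqrt z$. Call it *light* if its norm is at most $\delta\sqrt z$. We claim that every gap at $e$ against a class $c\notin T$ is at least $-16\delta z^{3/2}$.

If $u_a$ and $w_b$ are both light, then all logits at $e$ have absolute value at most $4\delta^2z^{3/2}$, and the claim follows.

Otherwise, by symmetry, assume that $w_b$ is not light. Then $u_a$ and $v_y$ are light. Regularity supplies a point $(a',b,y')\in S'$ with $u_{a'}$ and $v_{y'}$ light. This point is disjoint from $T$, since $b\notin T$ and deleted tokens have load $z$. Its constraints give, for every $c\notin T$,
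$$f_c(\theta;a',b)\le f_{y'}(\theta;a',b)\le4\delta z^{3/2}.$$
Moreover,
$$|f_c(\theta;a,b)-f_c(\theta;a',b)|=\big|\langle v_c,(u_a-u_{a'})\odot(u_a+u_{a'}+2w_b)\rangle\big|\le8\delta z^{3/2},$$
and $f_y(\theta;a,b)\ge-4\delta z^{3/2}$. These three bounds prove the claim.

Now raise the gaps at $e$ by $17\delta z^{3/2}\ge 1+16\delta z^{3/2}$, using Corollary 6(a). The cost is at most $3(17\delta)^{2/3}z\le0.026z$. The sample $S'+e$ is balanced and $\omega\le0.004z$, so Lemma 10(e) gives the result. □

### B.4 Induction on the price

Define
$$\Lambda=L(2K)^{3\log L},\qquad\varepsilon_j=d^{-(3/2)^j/12},\qquad s_j=\frac{\varepsilon_jp}{d\Lambda},\qquad z_j=(2K)^j\Lambda L\,d^{13/12}.$$
Here $\Lambda=L^{1+3\log(2K)}$ is a fixed power of $L$, and $\Lambda\ge L^{10}$. For the rest of this appendix, assume
$$d\ge(8L\Lambda)^{24}. \tag{8}$$
The assumptions of Section B.3 then hold at every price $z\ge z_0$.

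Let $J$ be the first index with $s_J<1$. For $j\ge2.5\log L$ we have $(3/2)^j\ge L$, hence $\varepsilon_j\le1/p$ and $s_j<1$. It follows that
$$J\le2.8\log L,\qquad2^J\le L^2,\qquad(2K)^J\le\Lambda/L .$$

Let $G_j$ be the event that $N_{z_i}(S)\le s_i$ for all $i\le j$. The event $G_0$ always holds, because $N_{z_0}(S)\le pL/z_0=s_0$.

**Lemma 14.** *For $j<J$ and $z=Kz_j$,*
$$\mathbb E\big[N_z(S)\,\mathbf 1_{G_j}\big]\le Lp\,\varepsilon_j^2/d .$$

*Proof.* Put $r_0=z_0/L^4$, and $r_i=2z_i$ for $1\le i\le j$. Note that $r_j\le2z/K$. Call a minimizer *thin* if, for every $i\le j$, at most $\varepsilon_ip/(4d)$ tokens have load above $r_i$.

*Step 1: nearby minimizers are thin.* Suppose $G_j$ holds. Let $S'$ be obtained from $S$ by removing any number of points containing a token $x$, and let $U$ be $\varnothing$ or $\{x\}$. We claim that the minimizer of $F_z^U(S')$ is thin.

At most $pL/r_0\le\varepsilon_0p/(4d)$ loads exceed $r_0$. For $i\ge1$, Lemma 10(a) gives
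$$F_z^U(S')\le F_z(S),\qquad F_{z_i}^U(S')\ge F_{z_i}^x(S')=F_{z_i}^x(S)\ge F_{z_i}(S)-z_i .$$
By Lemma 10(c,d) and $s_i\ge1$, the number of loads above $r_i$ is at most
$$(z/z_i)s_i+1\le2\Lambda s_i/L\le\varepsilon_ip/(4d).$$

*Step 2: few sample points through a token are heavy.* For a token $x$, take the loads and the numbers $X_e$ from the minimizer of $F_z^x(S)$. Let $A_i(x)$ be the set of examples that contain $x$ and some token of load above $r_i$. These sets decrease with $i$.

Call $x$ *exceptional* if this minimizer is thin, the degree of $x$ is at most $2d$, and one of the following occurs.

- For some $i\le j$, at least $14\cdot2^{j-i}$ sample points lie in $A_i(x)$.
- The sample points that contain $x$ and lie outside $A_0(x)$ have $\sum_eX_e>70r_0L$.

Condition on the indices and values of the points avoiding $x$. This fixes the minimizer and the degree of $x$. The other points are independent and uniform among the $p$ examples containing $x$. Thinness gives $|A_i(x)|\le\varepsilon_ip/(4d)$. A union bound over subsets of these at most $2d$ points bounds the probability of the first alternative by
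$$\sum_{i\le j}\varepsilon_i^{14\cdot2^{j-i}}\le J\varepsilon_j^{14}\le J\varepsilon_j^2/d .$$

For the second alternative, the variables $X_e\mathbf 1_{e\notin A_0(x)}$ are at most $3r_0$, and their means are at most $2L$ by (5). Since $8dL+60r_0L\le70r_0L$, Proposition 8(a) bounds its probability by $p^{-20}$. Thus
$$\mathbb P[x\text{ is exceptional}]\le J\varepsilon_j^2/d+p^{-20}. \tag{9}$$

*Step 3: any other deletion requires an expensive example.* Suppose that $G_j$ holds, $S$ is balanced, and the minimizer of $F_z(S)$ deletes a token $x$ that is not exceptional. By Step 1, neither alternative of Step 2 occurs.

Let $S^0$ be $S$ without its at most $13$ points in $A_j(x)$. Then $F_z^x(S^0)$ and $F_z^x(S)$ are the same problem. Apply Lemma 11 to $S^0$ with $U=\{x\}$. The points containing $x$ outside $A_0(x)$ form one star. Let $E_0$ consist of the other points of $S^0$ containing $x$; there are at most $28\cdot2^j\le L^3$ of them. For $i<j$, a point of $A_i(x)\setminus A_{i+1}(x)$ has $X_e\le5z_{i+1}\le5zK^{i-j}$. Therefore
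$$F_z(S^0)-F_z^x(S)\le2\omega+\frac{68z}L+12\cdot14\cdot5^{2/3}z\sum_{k\ge1}(2K^{-2/3})^k\le\frac z2 .$$

On the other hand, $x$ is deleted, so Lemma 10(b) gives $F_z(S)-F_z^x(S)\ge z$. Put the removed points back one at a time. One of them increases $F_z$ by at least $z/26>0.03z$.

Let $t$ be the index of that point, and let $I$ index the points put back after it, so that $|I|\le12$. Let $S'$ be $S$ without the indices $I\cup\{t\}$. Then:

1. The minimizers of $F_z(S')$ and $F_z^x(S')$ are thin, by Step 1.
2. All points indexed by $I$ lie in $A_j(x)$, where this set is now defined from the minimizer of $F_z^x(S')$.
3. The point $e_t$ contains $x$, and $F_z(S'+e_t)>F_z(S')+0.03z$.

*Step 4: counting.* We bound the expected number of triples $(x,I,t)$, with $|I|\le 12$ and $t\notin I$, that have these three properties. Fix $I$ and $t$, and condition on $S'$. This determines property 1 for every $x$. The omitted points are independent and uniform on all $p^2$ examples.

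Given property 1, property 2 has probability at most $(\varepsilon_j/(4dp))^{|I|}\le m^{-|I|}$, independently of property 3. The probabilities of property 3, summed over $x$, equal three times the probability that $e_t$ increases $F_z$ by more than $0.03z$.

Suppose $S'$ is regular and the minimizer of $F_z(S')$ is thin. By Lemma 13, such an increase requires two tokens of $e_t$ to have load above $2z/K\ge r_j$. By pairwise independence, this has probability at most $3(\varepsilon_j/(4d))^2$. By Lemma 12, $S'$ fails to be regular with probability at most $p^{-10}$. The expected number of triples is therefore at most
$$\sum_{k=0}^{12}\binom mk m^{-k}\cdot m\Big(\frac{9\varepsilon_j^2}{16d^2}+3p^{-10}\Big)\le\frac{2p\varepsilon_j^2}d .$$
Here we used $m\le p^2$, and $p\varepsilon_j^2/d\ge1/p$, which follows from $s_j\ge1$.

Finally, add the exceptional tokens using (9), and count all $3p$ tokens when $S$ is unbalanced. This gives
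$$\mathbb E[N_z(S)\mathbf 1_{G_j}]\le\frac{2p\varepsilon_j^2}d+3p\Big(\frac{J\varepsilon_j^2}d+p^{-20}+p^{-10}\Big)\le\frac{Lp\varepsilon_j^2}d. \qquad\square$$

**Theorem 15.** *Assume (8). With probability at least $1-Lp^{-1/90}$, every $\theta$ that is feasible for (2) and has $\|\theta\|^2\le B(S)+d^{2/3}$ satisfies*
$$\max_x\|\theta_x\|^2\le2\Lambda^2d^{13/12}.$$

*Proof.* We show by induction that $\mathbb P[G_j^c]\le jp^{-1/90}$ for $j\le J$. Fix $j<J$ and put $z=Kz_j$, so that $z_{j+1}=2z$. Let $Y=(F_{2z}(S)-F_z(S))/z$. Lemma 10(d) gives
$$N_{z_{j+1}}(S)\le Y\le N_z(S).$$
Since $\varepsilon_{j+1}=\varepsilon_j^{3/2}$, Lemma 14, Markov's inequality and (8) give
$$\mathbb P[G_j\text{ and }Y>s_{j+1}/2]\le2L\Lambda\varepsilon_j^{1/2}\le1/4. \tag{10}$$

Suppose first that $s_{j+1}\ge12\sqrt{mL}$. By (10) and the induction hypothesis, $\mathbb P[Y\le s_{j+1}/2]\ge1/2$. Replacing one sample point changes $Y$ by at most $3$, by Lemma 10(a). Proposition 8(c) thus gives $\mathbb EY\le s_{j+1}/2+3\sqrt{mL}$. A second application gives $\mathbb P[Y>s_{j+1}]\le2p^{-2}$.

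Suppose instead that $s_{j+1}<12\sqrt{mL}$. Since $\varepsilon_j^{18}\le d^{-3/2}$, this implies $\varepsilon_j^{39/2}<12\Lambda\sqrt{L/p}$, and hence $\varepsilon_j\le p^{-1/40}$. The middle term of (10) is then at most $p^{-1/90}$.

In both cases $\mathbb P[G_j\setminus G_{j+1}]\le p^{-1/90}$, which completes the induction.

On $G_J$ we have $N_{z_J}(S)<1$. No token is deleted, so $F_{z_J}(S)=B(S)$. Given $\theta$ as in the statement, deleting any one token $x$ shows that
$$B(S)\le\|\theta\|^2-\|\theta_x\|^2+z_J .$$
Hence $\|\theta_x\|^2\le z_J+d^{2/3}\le2\Lambda^2d^{13/12}$. □

## C Compression-Based Generalization Bound

Suppose $W'$ is obtained from $W$ by changing each entry by at most $\tau$ without increasing its absolute value. Factoring the difference of squares and applying Cauchy–Schwarz gives
$$|f_c(W,V;a,b)-f_c(W',V;a,b)|\le4\tau\|v_c\|(\|u_a\|+\|w_b\|). \tag{11}$$

**Lemma 16.** *Let $S$ be balanced, and let $\theta$ be feasible for (2) with $\|\theta\|^2\le B(S)+d^{2/3}$. For every $\tau>0$, the number of entries of $W$ with absolute value at least $\tau$ is $O(pL^2\tau^{-4/3}+\omega\tau^{-2})$.*

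*Proof.* Let $M(\tau)$ be the sum of squares of the entries of $W$ with absolute value at most $\tau$. Set these entries to zero, and append the network of Lemma 5 with
$$\alpha_a=1+\|u_a\|,\qquad\beta_b=1+\|w_b\|,\qquad\kappa_c=4\tau\|v_c\| .$$
By (11), no gap is smaller than it was originally. Since $\|\theta\|^2\le2pL$, the new neurons cost $O(pL^2\tau^{2/3})$. Lemma 10(e) gives
$$B(S)\le\|\theta\|^2-M(\tau)+O(pL^2\tau^{2/3})+\omega .$$
Hence $M(\tau)=O(pL^2\tau^{2/3}+\omega)$ for all $\tau>0$. At most $M(2^{i+1}\tau)/(2^i\tau)^2$ entries have absolute value in $[2^i\tau,2^{i+1}\tau)$. Summing over $i\ge0$ proves the lemma. □

**Theorem 17.** *There are absolute constants $C$ and $p_0$ such that the following holds for all integers $p\ge p_0$, $h\ge p$ and $1\le m\le p^2$. With probability at least $1-p^{-1/100}$ over $S$, every network $\theta$ of width $h$ with*
$$\min_{e\in S}q(\theta;e)\ge1\qquad\text{and}\qquad\|\theta\|^2\le B(S)+(m/p)^{2/3}$$
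*satisfies*
$$\mathrm{err}(\theta)\le(\log p)^C\,(p/m)^{1/6}.$$

*Proof.* If (8) fails, the bound exceeds one for a large enough $C$. So assume (8). We work on the event that $S$ is balanced and the conclusion of Theorem 15 holds. Define the deterministic quantities
$$Z=\min\{2\Lambda^2d^{13/12},\,2pL\},\qquad R=d^{1/12},\qquad\tau=\frac1{128R\sqrt Z},\qquad\tau'=\frac1{64R^2}.$$
Every $\theta$ in the statement has $\|v_c\|^2\le Z$ for all $c$.

*Rounding.* Round the entries of $W$ toward zero to multiples of $\tau$, and those of $V$ toward zero to multiples of $\tau'$. Call the result $\tilde\theta$. By Lemma 16, its number of nonzero entries is
$$O\big(pL^2R^{4/3}Z^{2/3}+\omega R^2Z+pLR^4\big).$$
Use $Z\le2\Lambda^2d^{13/12}$ in the first term and $Z\le2pL$ in the second. The count is then at most $n_*=p\,d^{5/6}L^{C_1}$ for an absolute constant $C_1$.

Let $P_1=\{a:\|u_a\|\le R\}$ and $P_2=\{b:\|w_b\|\le R\}$. Since $\|\theta\|^2\le2pL$, a uniform input lies outside $P_1\times P_2$ with probability at most $2L/R^2=2Ld^{-1/6}$.

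Inside $P_1\times P_2$, rounding $W$ changes each logit by at most $8\tau R\sqrt Z=1/16$, by (11). Rounding $V$ changes it by at most a further $4R^2\tau'=1/16$. So margins there change by at most $1/4$. The set
$$\mathcal E=\{e=(a,b,y):\ a\in P_1,\ b\in P_2,\ q(\tilde\theta;e)<3/4\}$$
therefore contains no sample point, and it contains every error of $\theta$ inside $P_1\times P_2$.

*Counting.* After its zero neurons are discarded, $\tilde\theta$ has width at most $n_*$. Each of its nonzero entries has $p^{O(1)}$ possible positions and $p^{O(1)}$ possible values. There are $4^p$ choices of $(P_1,P_2)$. So $\mathcal E$ belongs to a family of $\exp(O(n_*L))$ sets, and this family does not depend on $S$.

The sample misses a fixed set of probability $\pi$ with probability at most $\exp(-\pi m)$. By a union bound, with probability at least $1-1/p$, every member of the family that the sample misses has probability $O(n_*L/m)=O(L^{C_1+1}d^{-1/6})$. Consequently,
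$$\mathrm{err}(\theta)\le2Ld^{-1/6}+O(L^{C_1+1}d^{-1/6})\le L^Cd^{-1/6}.$$
The total failure probability is at most $Lp^{-1/90}+p^{-10}+1/p\le p^{-1/100}$. □

## D Lower Bounds

*Proof of Proposition 2.* Put $\sigma=B(S)/p$. Corollary 6 gives $\sigma\le L$. By balance, the sample average of $\|u_a\|^2+\|w_b\|^2+\|v_y\|^2$ is at most $2\sigma$. Choose a sample point where this sum is at most $2\sigma$, and a class $c\ne y$ with $\|v_c\|^2\le B(S)/(p-1)\le2\sigma$. The corresponding constraint gives $1\le2\sqrt{2\sigma}\cdot4\sigma$, so $\sigma\ge1/6$.

Let $\|V\|_\infty$ denote the largest absolute entry of $V$. Since $q(\theta;e)\le2\|V\|_\infty\|u_a+w_b\|^2$, the average training margin lies between $1$ and $8L\|V\|_\infty$. In particular, $\|V\|_\infty\ge1/(8L)$.

Now suppose $t>0$ and $\|tV\|_\infty\le C_0$. Then $t\le8C_0L$, so the average training margin of $t\theta$ is at most $8Lt^3\|V\|_\infty\le512C_0^3L^3$. All training margins are positive, and Markov's inequality finishes the proof. □

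*Proof of Proposition 3.* At least $p-m\ge2$ classes never occur as labels. With $W$ fixed, the matrix $V$ minimizes a strictly convex function over a convex set. Both are invariant under permuting the rows of the unseen classes. By uniqueness of the minimizer, these rows are equal. Every example with an unseen label thus has margin at most zero. □

*Proof of Proposition 4.* Partition the first inputs into at most $3dL$ groups of size at most $g=\lfloor p/(dL)\rfloor$. For a group $P$, let $H_P$ be the set of $b$ such that no sampled input lies in $P\times\{b\}$. Each sample point excludes at most $g$ inputs from the rectangles $P\times H_P$. So these rectangles cover all but $gm\le p^2/L$ inputs, and they contain no sampled input.

Since $\|\theta\|^2\le pL$, at most $p/L$ tokens have norm above $L$. They lie in at most $p^2/L$ examples. Fix a class $c_0$ with $\|v_{c_0}\|\le L$. At all other examples with $y\ne c_0$, the gap against $c_0$ is at most $8L^3$.

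For each $P$, use (4) to add $9L^3$ to logit $c_0$ on $P\times H_P$, changing nothing else. This takes $O(dL)$ neurons, of total cost
$$O\big(dL\cdot L^2(gp)^{1/3}\big)=O(L^{8/3}m^{2/3}).$$
The training logits are unchanged. Class $c_0$ now strictly beats the correct class on a fraction of at least $1-2/L-1/p\ge1-3/L$ of all examples. □
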